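# Saddle Points of Inexact Variable Projection: A Sharp Threshold for the Inner Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact variable projection takes gradient steps in one block of variables and updates a second, strongly convex block by warm-started gradient iterations. Van Leeuwen and Aravkin proved a stationarity guarantee for this method. We study when it also avoids strict saddle points from almost every initial point. Consider unregularized $C^2$ objectives with bounded Hessian, and step sizes below the reciprocal block curvatures. Inner tolerances $\epsilon_0\gamma^k$ with $0<\gamma<1$ guarantee avoidance on this class if and only if $\gamma\le 1/2$. The adaptive stopping rule of van Leeuwen and Aravkin gives no such guarantee. For every small value of its parameter, there is a quadratic in four variables whose saddle attracts an open set, and this persists under perturbation. Restricting the numbers of inner iterations to nondecreasing powers of two restores avoidance. The positive results extend locally to polyhedral regularizers under strict complementarity.

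## 1. Introduction

Our subject is the problem
$$\min_{x,y}\ f(x,y)+r_1(x)+r_2(y),\tag{1.1}$$
with $f$ smooth and strongly convex in $y$, and with $r_1,r_2$ convex. Variable projection (VP) works with $\bar f(x)=\min_y f(x,y)+r_2(y)$. When the inner minimizer $\bar y(x)$ has no closed form, van Leeuwen and Aravkin [1] use the following scheme.

> **Algorithm 1 (inexact VP).** Given $z_k=(x_k,y_k)$, set $y^0=y_k$. For $l=1,2,\dots$ compute
> $$y^l=\operatorname{prox}_{\beta r_2}\big(y^{l-1}-\beta\nabla_yf(x_k,y^{l-1})\big),\qquad x^l=\operatorname{prox}_{\alpha r_1}\big(x_k-\alpha\nabla_xf(x_k,y^l)\big).$$
> At the first $l$ that passes the stopping test, set $l_k=l$ and $z_{k+1}=(x^l,y^l)$.

We call $l_k$ the *count*. For non-convex $\bar f$, the guarantee in [1, §2.2] concerns stationarity. Gradient descent with a small fixed step does better: from almost every initial point, it does not converge to a strict saddle [5, 6]. Whether Algorithm 1 shares this property depends on the stopping test.

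### 1.1. Motivating examples

**Prescribed tolerances.** The first test in [1] is
$$\|y^l-y^{l-1}\|\le\epsilon_k .\tag{1.2}$$
For strongly convex $\bar f$, the analysis in [1, §2.3] allows $\epsilon_k=O(\gamma^k)$ with any $\gamma<1$. The authors point out that the right rate of decrease is hard to determine in practice.

**Adaptive tolerances.** For that reason they propose
$$\|y^l-y^{l-1}\|\le\rho\,\|x^l-x_k\| .\tag{1.3}$$
Their pseudocode uses $x^{l-1}$ in place of $x^l$, in both the test and the update. We call this the *lagged* version, and our counterexample covers both. Decreasing $\rho$ makes the relative gradient error as small as desired.

### 1.2. Approach

VP originates with Golub and Pereyra [2]. Inexact proximal gradient methods for convex problems are analyzed in [3], and local convergence of an inexact Gauss–Newton VP method to minimizers in [4].

Saddle avoidance is usually proved with a center-stable manifold theorem. This covers gradient and block coordinate descent [5, 6], proximal methods [7], and step sizes that follow a prescribed schedule [8]. A stopping test makes the iteration map discontinuous, so these results do not apply. For bilevel problems, [10, 11] escape saddles by injecting random perturbations.

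The closest work is that of Muşat and Boumal [9], who meet the same discontinuity in backtracking line search. They modify the search so that the step size eventually becomes constant. In our setting the counts may switch forever and may be unbounded. We know of no earlier avoidance theorem for Algorithm 1 with decreasing tolerances.

**Example.** Let an unstable coordinate be driven by a decaying error that can be switched on or off:
$$b_{k+1}=\nu b_k-\sigma_k\gamma^{k+1},\qquad \nu>1,\quad\sigma_k\in\{0,1\}.$$
Then $t_k=b_k/\gamma^k$ obeys
$$t_{k+1}=Bt_k-\sigma_k,\qquad B=\nu/\gamma .\tag{1.4}$$
If $B<2$, choosing $\sigma_k$ by a suitable threshold on $t_k$ keeps an interval of orbits bounded, even when the threshold is imprecise. This is the beta-encoder of Daubechies, DeVore, Güntürk and Vaishampayan [12]. If $B>2$, the initial points of bounded orbits are covered by $2^k$ intervals of length $O(B^{-k})$, so they form a null set. This is the volume argument behind data-rate theorems in control [13].

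We show that this model predicts the worst case of Algorithm 1. Although a count can take many values, only its *parity* can help to hold a run near a saddle. Conversely, a stopping test that sees only a step length can reproduce (1.4).

### 1.3. Contributions and outline

Under assumptions A1–A2 below and with $r_1=r_2=0$, we prove:

1. The sharp threshold $\gamma=1/2$ for saddle avoidance with geometrically decreasing tolerances.
2. A robust quadratic counterexample to avoidance under (1.3), for each small $\rho$.
3. Avoidance for a simple modification of (1.3).

Section 2 states these results and a local extension to polyhedral regularizers. Section 3 describes the counterexamples, and Section 4 concludes.

## 2. Comparison Formulas and Saddle Avoidance

All proofs are in the appendices. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_C^2=\langle u,Cu\rangle$. We take $r_1=r_2=0$ except in Section 2.5, and assume throughout:

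**A1.** $f$ is $C^2$, with $\|\nabla^2_{xx}f\|\le L_{xx}$, $\|\nabla^2_{xy}f\|\le L_{xy}$ and $0\prec\mu I\preceq\nabla^2_{yy}f\prec L_{yy}I$ everywhere.

**A2.** $0<\alpha<1/L_{xx}$ and $0<\beta\le1/L_{yy}$.

This includes the step sizes of [1], which are $\beta=1/L_{yy}$ and $\alpha=1/\bar L$ with $\bar L=L_{xx}+L_{xy}^2/\mu$. The strict upper bound in A1 makes the inner step invertible. Both counterexamples use
$$L_{xx}=2,\quad L_{xy}=L_{yy}=1,\quad\mu=\tfrac12,\quad\alpha=1/\bar L=\tfrac14,\quad\beta=1.\tag{2.1}$$

A *strict saddle* is a stationary point of $f$ whose Hessian has a negative eigenvalue. It is *nondegenerate* if that Hessian is invertible. A method *avoids strict saddles* if the initial points $(x_0,y_0)$ whose runs converge to a strict saddle form a Lebesgue null set.

### 2.1. Comparison formulas

Fix a strict saddle $z^*$. With all derivatives taken at $z^*$, put
$$C=\nabla_{yy}^2f,\quad M=-C^{-1}\nabla^2_{yx}f,\quad S=\nabla^2_{xx}f-M^TCM,\quad Q=I-\beta C,\quad q=1-\beta\mu .$$
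Thus $M$ is the Jacobian of $\bar y$, and $0\preceq Q\preceq qI$ with $q<1$. The matrix $S$ is the Hessian of $\bar f$ and has a negative eigenvalue.

We start with an inequality for two consecutive linearized inner steps.

**Lemma 2.1.** *If $\|Cu\|\le\|CQv\|$, then $\|Q^2v-u\|_C\le\|v-u\|_C$.*

Next, consider outer iterations from $z=(x,y)$ and $z'=(x',y')$, with counts $l,l'\ge1$ and results $z_+,z'_+$. Call the two iterations *matched* if either

- $l=l'$, or
- both counts come from (1.2) with the same tolerance, and $l\equiv l'\pmod2$.

Write
$$\xi=x'-x,\qquad u=y'-y-M\xi,\qquad\hat u=y'_+-y_+-M\xi .$$
The symbol $o(1)$ denotes a quantity that tends to zero as $z,z'\to z^*$, uniformly in the counts and the tolerance.

**Lemma 2.2 (parity).** *Matched iterations satisfy $\|\hat u\|_C\le q\|u\|_C+o(1)\|z'-z\|$.*

It follows that matched runs separate along unstable directions. As is customary in hyperbolic dynamics [14], we measure separation with an indefinite quadratic form.

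**Lemma 2.3.** *There are a bounded open neighbourhood $U$ of $z^*$, constants $\omega>1$ and $K$, and a quadratic form $V$ that takes a negative value, such that for all $z,z'\in U$ and all counts,*
$$V(z'_+-z_+)\le\omega V(z'-z)+Ke^2,\qquad e=\|y_+-\bar y(x)\|+\|y'_+-\bar y(x')\| .$$
*For matched iterations, the term $Ke^2$ can be omitted.*

### 2.2. Prescribed tolerances

**Theorem 2.4 (halving suffices).** *Assume A1–A2 and $0<\epsilon_k=O(2^{-k})$. Then Algorithm 1 with test (1.2) avoids strict saddles.*

The saddles need not be isolated or nondegenerate. The ratio $1/2$ does not depend on the dimension or the conditioning, and it cannot be increased.

**Theorem 2.5 (no slower geometric decay suffices).** *Let $\gamma\in(\frac12,1)$, $\epsilon_0>0$ and an integer $N\ge2$ be given. There is a coercive $C^N$ function on $\mathbb R^2\times\mathbb R^3$ that satisfies A1–A2 with constants (2.1) and has the following property. Algorithm 1 with test (1.2) and $\epsilon_k=\epsilon_0\gamma^k$ converges to a nondegenerate strict saddle from a nonempty open set of initial points.*

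### 2.3. Adaptive tolerances

For the adaptive test, a quadratic is enough.

**Theorem 2.6.** *Fix either version of test (1.3). For every sufficiently small $\rho>0$, there is a quadratic $f$ on $\mathbb R^2\times\mathbb R^2$ that satisfies A1–A2 with constants (2.1) and has the following properties.*

1. *The origin is a nondegenerate strict saddle, and Algorithm 1 converges to it linearly from every point of a nonempty open cone.*
2. *Let $\tilde f$ be any $C^2$ function with a stationary point whose Hessian is sufficiently close to $\nabla^2f$. With the same $\alpha,\beta,\rho$, Algorithm 1 applied to $\tilde f$ converges to that point from a nonempty open set.*

On this quadratic, the gradient error is at most
$$\frac{L_{xy}}{\beta\mu}\|y^l-y^{l-1}\|\le2\rho\|x_{k+1}-x_k\| .$$
The theorem in [1, §2.2] requires a factor below $\bar L/2=2$, so these runs meet its hypothesis with an arbitrarily large margin.

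An open cone contains arbitrarily large balls. After a translation of $f$, the saddle therefore attracts any prescribed bounded set of initial points.

### 2.4. Practical implementation

Avoidance can also be ensured by restricting the counts.

**Theorem 2.7.** *Under A1–A2, Algorithm 1 avoids strict saddles in each of the following cases:*

1. *the counts are fixed in advance;*
2. *the counts are nondecreasing powers of two, chosen with arbitrary dependence on the run.*

This gives a repair of the adaptive method. Put $l_{-1}=1$, and at iteration $k$ apply the unlagged test (1.3) only at
$$l=l_{k-1},\ 2l_{k-1},\ 4l_{k-1},\ \dots$$
Every accepted step still satisfies (1.3), so the stationarity guarantee of [1] is retained. We do not bound the additional inner work.

For prescribed tolerances, take $\epsilon_k=\epsilon_02^{-k}$. Along bounded runs this costs $O(k)$ inner steps at iteration $k$, which is the bound used in [1, §2.3] for any geometric schedule.

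### 2.5. Non-smooth regularizers

Let $r(x,y)=r_1(x)+r_2(y)$ be convex and polyhedral. This covers $\ell_1$ penalties, sign constraints and the capped simplex. Let $z^*$ satisfy the strict complementarity condition $-\nabla f(z^*)\in\operatorname{ri}\partial r(z^*)$, and put
$$E=\big(\partial r(z^*)+\nabla f(z^*)\big)^\perp .$$

**Corollary 2.8.** *Assume A1–A2, and suppose that $\nabla^2f(z^*)$ has a direction of negative curvature in $E$. Choose the counts as in Theorem 2.4 or 2.7. Then $z^*$ has a neighbourhood $U$ such that every iteration started in $U$ ends in $z^*+E$. Moreover, the run leaves $U$ for almost every initial point in $U\cap(z^*+E)$, with respect to Lebesgue measure on $z^*+E$.*

This statement is only local, because a proximal map can send a set of positive measure to a single point.

## 3. Case studies

Both examples have inner Hessian $C=I-\eta P$, with $P$ diagonal and $\eta>0$ small. Thus $Q=\eta P$, and the inner problem has condition number close to one. Each run switches between two consecutive counts.

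### 3.1. Prescribed tolerances

Choose $\nu$ with $1<\nu<\min\{2\gamma,\frac54\}$, and $\lambda\in(\frac34,1)$ with $\lambda^N>\gamma$. Set
$$P=\operatorname{diag}(1,2,1),\quad J=\operatorname{diag}(1,1,-1),\quad m=\tfrac14(3,-2,0)^T,\quad g=\Big(1,1,\sqrt{3+\tfrac1{64\nu}}\Big)^T .$$
Then $Jm=m$ and
$$\langle m,g\rangle=\tfrac14,\qquad\langle m,Pg\rangle=-\tfrac14,\qquad\langle g,JPg\rangle=-\tfrac1{64\nu}.\tag{3.1}$$

Let $\chi$ be smooth, compactly supported in $(\lambda^{1/2},\lambda^{-1/2})$, and equal to one on an open interval $\mathcal I\ni1$. For small $\delta>0$, define
$$D(a)=\delta\sum_{k\ge0}\chi(\lambda^{-k}a)\,(\gamma J)^{k+1}(I-\gamma J)^{-1}g .$$
Let $\phi$ be smooth and coercive, with $|\phi''|\le1$ and $\phi(b)=-2(\nu-1)b^2$ for $|b|\le1$. With $x=(a,b)$, put
$$f_D=2(1-\lambda)a^2+\phi(b)+\tfrac12\|y-mb-D(a)\|_C^2,\qquad f=f_0+\psi\,(f_D-f_0).\tag{3.2}$$
Here $f_0$ is $f_D$ with $D=0$, and $\psi$ is a smooth, compactly supported function equal to one on the ball of radius 3.

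As $a$ decays, it moves the inner minimizer by amounts proportional to $\gamma^k$. The opposite signs of the first two products in (3.1) make the stopping test counteract the growth of $b$. The third product makes the next test depend, to leading order, only on the new value of $b$.

### 3.2. Adaptive tolerances

Here we take
$$P=\operatorname{diag}(1,2),\qquad g=\tfrac1{50}(1,1)^T,\qquad m=\tfrac1{50}(-48,4)^T,$$
$$f(a,b,y)=\tfrac12a^2-\tfrac14b^2+\tfrac12\|y-ga-mb\|_C^2 .\tag{3.3}$$
Exact VP maps $(a,b)$ to $(\frac34a,\frac98b)$, so it converges to the saddle only if $b=0$. For a suitable $\rho$ of order $\eta^2$, the adaptive method switches between three and four inner steps. This keeps $b/a$ bounded on an open cone while $a$ tends to zero.

## 4. Conclusions

For smooth inexact VP with geometrically decreasing tolerances, saddle avoidance is guaranteed exactly when the tolerance is at least halved at each outer iteration. An arbitrarily small relative gradient error is not a substitute, even for quadratics.

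Our counterexamples depend on the parameters of the stopping test. Those of Theorem 2.5 have any prescribed finite smoothness but are not analytic, so the threshold for analytic objectives could be larger. We also leave open a global theorem for non-smooth regularizers, and the case of non-polyhedral ones such as isotropic total variation.

## Appendix A. Proof of Lemma 2.1

Put $g=Cv$ and $h=Cu$. Since $v-Q^2v=\beta(I+Q)g$,
$$
\begin{aligned}
\beta^{-1}\big(\|v-u\|_C^2-\|Q^2v-u\|_C^2\big)&=\langle(I+Q)g,\,(I+Q^2)g-2h\rangle\\
&=2\big(\|Qg\|^2-\|h\|^2\big)+2\big\|h-\tfrac12(I+Q)g\big\|^2\\
&\quad+\tfrac12\langle g,(I-Q)^2(I+2Q)g\rangle .
\end{aligned}
$$
All three terms are nonnegative. ∎

## Appendix B. Proof of Lemma 2.2

Let $w_j=y^j-\bar y(x)$, and define $w'_j$ in the same way for $z'$. The inner step is a $q$-contraction, so $\|w_{j+1}\|\le q\|w_j\|$. In particular, all inner iterates stay close to $y^*$.

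Write $w_{j+1}=Qw_j+G(x,w_j)$, where
$$G(x,w)=\beta Cw-\beta\nabla_yf(x,\bar y(x)+w).$$
The map $G$ is $C^1$, satisfies $G(x,0)=0$, and has zero derivative at $(x^*,0)$. Its Lipschitz constant on the relevant neighbourhood is therefore $o(1)$. With $d_j=w'_j-w_j$, we obtain, uniformly in $i,j\ge0$,
$$\|w_{i+j}-Q^jw_i\|\le o(1)\|w_i\|,\qquad\|d_{j+1}\|_C\le(q+o(1))\|d_j\|_C+o(1)\|\xi\| .\tag{B.1}$$
The first estimate follows by summing a geometric series, and it also holds for $w'$. Since $\|d_0-u\|=o(1)\|\xi\|$, iterating the second estimate gives
$$\|d_j\|_C\le\|u\|_C+o(1)\|\xi\|\qquad(j\ge0).$$
Also, $\hat u$ differs from $w'_{l'}-w_l$ by $o(1)\|\xi\|$. Assuming by symmetry that $l\le l'$, it is thus enough to prove
$$\|w'_{l'}-w_l\|_C\le(q+o(1))\|d_{l-1}\|_C+o(1)\|\xi\| .\tag{B.2}$$
For $l=l'$ this is contained in (B.1).

Now let $l'=l+n$ with $n\ge2$ even, and let $\epsilon$ be the common tolerance. Put $v_0=w_{l-1}$ and $v=w'_{l-1}$. The first run passes the test at $l$, and the second fails it at $l'-1$. Hence
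$$(1-o(1))\beta\|Cv_0\|\le\epsilon<\beta\|CQ^{n-1}v\|+o(1)\|v\|,$$
and so
$$\|Cv_0\|\le\|CQ^{n-1}v\|+o(1)\|v\|\le(q+o(1))\|Cv\| .$$
Because $q<1$, this implies $\|v\|+\|v_0\|=O(\|v-v_0\|)$.

By shortening $v_0$ if necessary, we find $\tilde v_0$ with $\|\tilde v_0-v_0\|\le o(1)\|v\|$ and
$$\|C\tilde v_0\|\le\|CQ^{n-1}v\|\le\|CQ^jv\|\qquad(0\le j\le n-1).$$
Lemma 2.1, applied successively to $v,Q^2v,\dots,Q^{n-2}v$, gives $\|Q^nv-\tilde v_0\|_C\le\|v-\tilde v_0\|_C$. By (B.1),
$$\|w'_{l'}-w_l\|_C\le\|Q(Q^nv-\tilde v_0)\|_C+o(1)\|v\|\le(q+o(1))\|v-v_0\|_C .$$
Since $v-v_0=d_{l-1}$, this proves (B.2). ∎

## Appendix C. Proof of Lemma 2.3

Use $(\xi,u)$ as linear coordinates for $d=z'-z$. In these coordinates, the Hessian form of $f$ at $z^*$ is
$$H(\xi,u)=\langle\xi,S\xi\rangle+\|u\|_C^2 .$$
The linearized $x$-step from a point $(\xi,v)$ is
$$\Lambda(\xi,v)=(\xi+s,\ v-Ms),\qquad s=-\alpha(S\xi-M^TCv).$$

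**The linear estimate.** Suppose that $\|v\|_C\le q\|u\|_C$. The map $\Lambda$ is a block gradient step on $H/2$, and $\alpha L_{xx}<1$. Therefore
$$H(\Lambda(\xi,v))\le H(\xi,v)-\|s\|^2/\alpha\le H(\xi,u)-(1-q^2)\|u\|_C^2-\|s\|^2/\alpha .$$
Let $\Pi$ be the orthogonal projector onto $\ker S$, and put $R^2=\|(I-\Pi)\xi\|^2+\|u\|^2$. The formula for $s$ shows that $R=O(\|s\|+\|u\|)$ and $\|s\|=O(R)$. Hence, for some constant $c>0$,
$$H(\Lambda(\xi,v))\le H(\xi,u)-3cR^2 .$$
Since $|H(\xi,u)|=O(R^2)$, we can fix $\omega>1$ with $(\omega-1)|H(\xi,u)|\le cR^2$. Young's inequality gives a constant $K_0>0$ such that
$$\|\Pi(\xi+s)\|^2\le\tfrac{1+\omega}2\|\Pi\xi\|^2+K_0R^2 .$$
Define $V(\xi,u)=H(\xi,u)+(c/K_0)\|\Pi\xi\|^2$. Then, for some constant $c'>0$,
$$V(\Lambda(\xi,v))\le\omega V(d)-cR^2-\frac{c(\omega-1)}{2K_0}\|\Pi\xi\|^2\le\omega V(d)-c'\|d\|^2 .\tag{C.1}$$
If $\xi$ is an eigenvector of $S$ with a negative eigenvalue, then $V(\xi,0)<0$.

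**The nonlinear iteration.** Since $f$ is $C^2$, the difference $z'_+-z_+$ is within $o(1)(\|\xi\|+\|\hat u\|)$ of $\Lambda(\xi,\hat u)$.

For matched iterations, Lemma 2.2 places $\hat u$ within $o(1)\|d\|$ of some $v$ with $\|v\|_C\le q\|u\|_C$. The resulting change in $V$ is $o(1)\|d\|^2$. It is absorbed by the last term of (C.1) when $U$ is small.

For arbitrary counts, $\|\hat u\|\le e+o(1)\|\xi\|$. Using (C.1) with $v=0$ gives
$$V(z'_+-z_+)\le\omega V(d)-(c'-o(1))\|d\|^2+O(e\|d\|+e^2).$$
Young's inequality completes the proof. ∎

## Appendix D. Proof of Theorems 2.4 and 2.7

**A measure estimate.** Take $U,V,\omega,K$ from Lemma 2.3. Consider a family of runs that never leave $U$. Suppose that any two of them are matched in iterations $0,\dots,k-1$, and that all satisfy $\|y_{j+1}-\bar y(x_j)\|\le\delta$ for $j\ge k$. We claim that the set $A$ of their initial points has outer measure
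$$O(\delta\,\omega^{-k/2}),\tag{D.1}$$
with a constant independent of $k$, $\delta$ and the family.

For two such runs, put $V_j=V(z'_j-z_j)$. This sequence is bounded, and $V_{j+1}\le\omega V_j+4K\delta^2$ for $j\ge k$. If $V_k<-4K\delta^2/(\omega-1)$, the recursion would force $V_j\to-\infty$. Matching also gives $V_k\le\omega^kV_0$. Consequently
$$V(z'_0-z_0)\ge-\frac{4K}{\omega-1}\,\delta^2\omega^{-k}.$$
This inequality extends to all pairs of points in the compact set $\overline A$. Fix a direction in which $V$ is negative. Each line in that direction meets $\overline A$ in a set of diameter $O(\delta\omega^{-k/2})$, and Fubini's theorem gives (D.1).

**Local avoidance.** Let $W$ be the set of initial points whose runs never leave $U$. We show that $W$ is null in each of the three cases.

*Theorem 2.4.* Strong convexity gives $\|y_{j+1}-\bar y(x_j)\|\le\epsilon_j/(\beta\mu)$. Split $W$ into $2^k$ classes according to the parities of $l_0,\dots,l_{k-1}$. Estimate (D.1) applies to each class with $\delta=O(2^{-k})$. Thus $W$ has outer measure $O(\omega^{-k/2})$ for every $k$.

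*Counts fixed in advance.* There is a single class, and (D.1) applies with $\delta=O(1)$ for every $k$.

*Nondecreasing powers of two.* Split $W$ according to $(l_0,\dots,l_{k-1})$. There are $\binom{k-1+i}{i}$ such sequences with $l_{k-1}=2^i$. All later counts are at least $2^i$, so we may take $\delta=O(q^{2^i})$. Fix $t\in(0,1)$ with $(1-t)\sqrt\omega>1$. Since $q^{2^i}=O(t^i)$, the outer measure of $W$ is at most a constant times
$$\omega^{-k/2}\sum_{i\ge0}\binom{k-1+i}{i}t^i=\big((1-t)\sqrt\omega\big)^{-k},$$
which tends to zero.

**Global avoidance.** This step follows [6, 9]. Let $T_l$ denote one outer iteration with count $l$. It is a composition of $C^1$ maps with block triangular Jacobians. Their diagonal blocks are $I$, $I-\beta\nabla_{yy}^2f$ or $I-\alpha\nabla^2_{xx}f$, all of which are invertible. Hence preimages of null sets under $T_l$ are null.

Countably many of the neighbourhoods $U$ cover all strict saddles. A run that converges to a strict saddle stays in one of them from some time $k$ on. Each of our three hypotheses is preserved by a shift of time, so $z_k$ lies in a null set $W_{U,k}$. Therefore
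$$z_0\in(T_{l_{k-1}}\circ\dots\circ T_{l_0})^{-1}(W_{U,k}).$$
There are countably many sets of this form, and each is null. ∎

*Remark.* The modified adaptive inner loop of Section 2.4 can fail to terminate only if $\nabla\bar f(x_k)=0$. The strict saddles of $\bar f$ lie locally in $C^1$ hypersurfaces. By the same preimage argument, only a null set of initial points can stall at one of them.

## Appendix E. Proof of Theorem 2.5

We use the function (3.2), choosing first $\eta$ and then $\delta$ sufficiently small.

**Regularity.** Since $\gamma<\lambda^N$, the series for $D$ converges in $C^N$, with norm $O(\delta)$. The function $D$ and its derivatives up to order $N$ vanish at zero.

For $\eta<1/4$, the function $f_0$ is coercive and satisfies the bounds in A1 with constants (2.1), each with a positive margin. Here we use $\|m\|^2=13/16$. The difference $f-f_0$ has compact support and $C^2$ norm $O(\delta)$. So $f$ is coercive and satisfies A1 for small $\delta$. The origin is stationary, with $S=\operatorname{diag}(4(1-\lambda),-4(\nu-1))$, and is thus a nondegenerate strict saddle.

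**The iteration.** Start with $a_0\in\mathcal I$. We compute in the region where $f=f_D$ and $|b|<1$, and check at the end that the runs stay there.

The terms of $D$ have disjoint supports, so $D$ is constant on each interval $\lambda^k\mathcal I$. Hence $a_k=\lambda^ka_0$ and
$$D(a_k)-D(a_{k+1})=\delta(\gamma J)^{k+1}g .$$
With $u_k=y_k-mb_k-D(a_k)$, the iteration is exactly
$$b_{k+1}=\nu b_k+\tfrac14\langle m,CQ^{l_k}u_k\rangle,\qquad u_{k+1}=Q^{l_k}u_k-m(b_{k+1}-b_k)+\delta(\gamma J)^{k+1}g .$$
The $l$-th inner step has length $\|CQ^{l-1}u_k\|$.

Introduce coordinates $(t,w)\in\mathbb R\times\mathbb R^3$ at time $k$ by
$$b_k=\delta\gamma^k\frac{\eta t}{16\gamma},\qquad u_k=\delta(\gamma J)^k(g+\eta w).$$
Suppose that $l_k\in\{1,2\}$, and put $\sigma=2-l_k$ and $B=\nu/\gamma\in(1,2)$. Using (3.1) and the fact that $J$ commutes with $C$ and $Q$, we get
$$t_+=Bt-\sigma+O(\eta),\qquad w_+=\frac1\gamma\Big[\sigma JPg-\frac1{16}\Big(\frac{\nu-1}\gamma t-\sigma\Big)m\Big]+O(\eta).\tag{E.1}$$
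The errors are uniform for bounded $(t,w)$ and do not depend on $k$ or $\delta$.

Let $c=(\nu-1)/(64\gamma\nu)$ and $p=-\langle g,w\rangle/c$. By (3.1),
$$\langle g,w_+\rangle=-\frac1{64\gamma}\Big(\frac\sigma\nu+\frac{\nu-1}\gamma t-\sigma\Big)+O(\eta)=-c\,(Bt-\sigma)+O(\eta).$$
That is,
$$p_+=t_++O(\eta).\tag{E.2}$$

**The test.** The first inner step has length
$$\delta\gamma^k\big(\|Cg\|-\eta cp/\|g\|+O(\eta^2)\big).$$
Put $\theta=1/(2(B-1))$, and for now take $\epsilon_0=\delta(\|Cg\|-\eta c\theta/\|g\|)$. The second inner step has length $O(\eta\delta\gamma^k)$, which is below the tolerance. So $l_k\in\{1,2\}$, and
$$\sigma=1\ \Rightarrow\ p\ge\theta-O(\eta),\qquad\sigma=0\ \Rightarrow\ p\le\theta+O(\eta).\tag{E.3}$$

**An invariant open set.** Since $B<2$, we can fix $\tau$ with $\frac12<\tau<\theta$. Define
$$\Omega=\{(t,w):\ |t-\theta|<\tau,\ \ |p-t|<\sqrt\eta,\ \ \|w\|<R\}.$$
Choose $R$, independently of $\eta$, so large that $\Omega$ is nonempty and the leading term of $w_+$ in (E.1) has norm at most $R-1$. This is possible because that term depends only on $t$ and $\sigma$.

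We have $t_+-\theta=B(t-\theta)+\frac12-\sigma+O(\eta)$. If $(t,w)\in\Omega$ and $\sigma=1$, then (E.3) gives $-O(\sqrt\eta)\le t-\theta<\tau$. Therefore
$$-\tfrac12-O(\sqrt\eta)\le t_+-\theta\le B\tau-\tfrac12+O(\eta).$$
The inequality $\tau<\theta$ is equivalent to $B\tau-\frac12<\tau$. So $|t_+-\theta|<\tau$ for small $\eta$. The case $\sigma=0$ is symmetric. Together with (E.2) and the choice of $R$, this shows that $\Omega$ is invariant.

The initial points with $a_0\in\mathcal I$ and $(t,w)\in\Omega$ form a nonempty open subset of $\mathbb R^5$. Along their runs, $a_k=\lambda^ka_0<2$, while $b_k$, $y_k$ and the inner iterates are $O(\delta\gamma^k)$. For small $\delta$ the runs therefore stay in the region assumed above, and they converge to the origin.

Finally, replacing $f(z)$ by $s^2f(z/s)$ preserves the Hessian bounds and multiplies runs and tolerances by $s$. This gives every $\epsilon_0>0$. ∎

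## Appendix F. Proof of Theorem 2.6

Use the quadratic (3.3), for which $M=[\,g\ \ m\,]$ and $S=\operatorname{diag}(1,-\frac12)$. Since $\|M\|^2\le2322/2500<1$, A1 holds with constants (2.1) for $\eta<1/4$.

**The iteration.** Put $i=3$ for test (1.3) and $i=2$ for its lagged version, and let $h=\eta^i$. Write $u=y-Mx$. At count $l$, the proposed outer step is
$$s(l)=(-a/4,\ b/8)^T+\tfrac14M^TCQ^{\,l-3+i}u .$$
The test is $\|CQ^{l-1}u\|\le\rho\|s(l)\|$. On acceptance, $x_+=x+s(l)$ and $u_+=Q^lu-Ms(l)$.

Define
$$e_a=\tfrac1{12}\langle g,P^ig\rangle,\qquad e_b=-\tfrac1{12}\langle m,P^ig\rangle .$$
Both are positive. The ratio $e_b/e_a$ equals $32/5$ for $i=2$ and $16/9$ for $i=3$. For $a>0$, introduce coordinates $(t,w)$ by
$$b/a=\tfrac43e_bht,\qquad u/a=g/3+hw .$$
By homogeneity we may compute with $a=1$. All errors below are uniform for bounded $(t,w)$.

Suppose that $l\in\{3,4\}$, and put $\sigma=4-l$. Then
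$$s(l)=\big(-\tfrac14+h\sigma e_a,\ \ he_b(t/6-\sigma)\big)^T+O(h\eta).$$
In particular, $1/a_+=\frac43-\frac{16}9h\sigma e_a+O(h\eta)$. Dividing $b_+$ and $u_+$ by $a_+$ gives
$$t_+=\tfrac32t-\sigma+O(\eta),\tag{F.1}$$
$$w_+=-\tfrac4{27}e_b\big(\tfrac32t-\sigma\big)m+\sigma\Big[\tfrac{32}{27}e_bm-\tfrac{16}9e_ag+\tfrac49(i-2)P^3g\Big]+O(\eta).\tag{F.2}$$

We have $\langle P^4g,m\rangle=16/2500$ and $\langle P^4g,g\rangle=17/2500$. Put
$$c=\tfrac4{27}e_b\langle P^4g,m\rangle>0,\qquad p=-\langle P^4g,w\rangle/c .$$
Taking the inner product of (F.2) with $P^4g$ yields
$$p_+=t_+-\Gamma\sigma+O(\eta),\qquad c\,\Gamma=\frac{16\,(32e_b-51e_a)}{27\cdot2500}+\tfrac49(i-2)\langle P^7g,g\rangle .\tag{F.3}$$
Here $\Gamma>0$, because $e_b/e_a\ge16/9>51/32$.

**The test.** At $l=3$,
$$\|CQ^2u\|=\eta^2\Big(\tfrac13\|CP^2g\|-\frac{hcp}{\|P^2g\|}+O(h\eta)\Big),\qquad\|s(3)\|=\tfrac14-he_a+O(h\eta).$$
Choose
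$$\rho=\rho(\eta)=\eta^2\,\frac{\frac13\|CP^2g\|-\frac34hc/\|P^2g\|}{\frac14-he_a}.$$
For small $\eta$ this function is continuous, positive and of order $\eta^2$. It therefore takes every sufficiently small positive value.

The $l$-th inner step has length of order $\eta^{l-1}$. All the $s(l)$ are bounded, and $\|s(4)\|\to\frac14$ as $\eta\to0$. So the test fails at $l=1,2$ and holds at $l=4$. The count is thus 3 or 4, and
$$\sigma=1\ \Rightarrow\ p\ge\tfrac34-O(\eta),\qquad\sigma=0\ \Rightarrow\ p\le\tfrac34+O(\eta).\tag{F.4}$$

**An invariant open cone.** Within the set $\{0.1<t<1.14,\ \|w\|<R\}$, define
$$\Omega_1=\{|p-t|<\sqrt\eta\},\qquad\Omega_2=\{\max(p,t)<0.72\}.$$
As in Appendix E, choose $R$ independently of $\eta$ so that $\Omega_1$ is nonempty and the leading term of (F.2) has norm at most $R-1$. Let $(t,w)\in\Omega_1\cup\Omega_2$, and let $\eta$ be small.

- If $\sigma=0$, then $t\le\frac34+O(\sqrt\eta)$, by (F.4) in $\Omega_1$ and by definition in $\Omega_2$. Hence $0.15-O(\eta)\le t_+\le1.125+O(\sqrt\eta)$. By (F.3), the next point lies in $\Omega_1$.
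- If $\sigma=1$, then (F.4) excludes $\Omega_2$, so $t\ge\frac34-O(\sqrt\eta)$. Hence $0.125-O(\sqrt\eta)\le t_+\le0.71+O(\eta)$. Since $p_+\le t_++O(\eta)$, the next point lies in $\Omega_2$.

So the open cone $\{a>0,\ (t,w)\in\Omega_1\cup\Omega_2\}$ is invariant. On it, $\|z\|=O(a)$ and $a_+/a=\frac34+O(h)$. This proves part 1.

**Perturbations.** Place the stationary point of $\tilde f$ at the origin, and suppose that $\|\nabla^2\tilde f(0)-\nabla^2f\|<\eta^6$. Near the origin,
$$\|\nabla\tilde f(z)-\nabla f(z)\|\le\eta^6\|z\| .$$
At points of the cone with small $a$, replacing $f$ by $\tilde f$ changes the first four inner iterates and proposed outer steps by $O(\eta^6a)$. Since $\eta^6\le\eta^3h$, these changes are absorbed in all the error terms above, including those in the test. The part of the cone where $a$ is sufficiently small is therefore invariant and attracted to the origin. This proves part 2. ∎

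## Appendix G. Proof of Corollary 2.8

Write $E=E_1\times E_2$ and $v=-\nabla_yf(z^*)$. Since $r_2$ is polyhedral, $r_2(y^*+d)-r_2(y^*)$ equals the support function of $\partial r_2(y^*)$ for small $d$. Hence $\partial r_2(y^*+d)=\partial r_2(y^*)$ for small $d\in E_2$. By strict complementarity, this set contains $v+n$ for all small $n\perp E_2$. It follows that
$$\operatorname{prox}_{\beta r_2}(y^*+\beta v+w)=y^*+\Pi_{E_2}w\qquad\text{for small }w,$$
where $\Pi_{E_2}$ is the orthogonal projector onto $E_2$. The same argument applies to $r_1$.

The inner step is a $q$-contraction whose fixed point $\bar y(x)$ is Lipschitz in $x$ [1, §2.1], and $\bar y(x^*)=y^*$. So an iteration started near $z^*$ evaluates the proximal maps only where these formulas hold, and it ends in $z^*+E$.

Near $z^*$, the iteration on $z^*+E$ is then the unregularized Algorithm 1 for the function
$$d\mapsto f(z^*+d)-\langle\nabla f(z^*),d\rangle,\qquad d\in E .$$
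This function satisfies A1 and has a strict saddle at zero. The local avoidance step of Appendix D completes the proof. ∎
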